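# Discovering Latent Causal Hierarchies from Arbitrary Data via Agnostic Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear causal representation learning has been used to extract a hierarchy of language model capabilities from public leaderboards. Its guarantees assume an i.i.d. sample of exactly independent sources in each domain. A leaderboard violates this assumption: its entries are self-selected, related to one another and scored on nonlinear scales. We give a polynomial-time algorithm whose guarantee holds for arbitrary data. For every linear model with independent, non-Gaussian, sub-Gaussian sources, it recovers the mixing matrix with squared Frobenius error $O(\eta)$, plus a vanishing sampling term. Here $\eta$ is the distance per sample from the data to that model, measured by squared displacement and relative entropy. The constant does not depend on the dimension $d$, the rate is optimal, and $\eta$ need not be small or known. Across well-conditioned domains, the algorithm recovers the strong relations of the causal hierarchy with $O(\eta)$ mistakes. In particular, most components can be found in polynomial time even when an adversary chooses which $e^{-cd}$ fraction of the population is reported. The main step is a constant-degree sum-of-squares proof of a dimension-free Darmois–Skitovich inequality.

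## 1 Introduction

Retraining language models (LMs) under controlled conditions is expensive, so it is attractive to draw causal conclusions from scores that are already public. Jin, Syrgkanis, Kakade and Zhang [JSKZ25] proposed a way to do this. They treat each base model as a domain, run independent component analysis (ICA) on its fine-tuned descendants, and compare the results across domains. Their method, Hierarchical Component Analysis (HCA), finds a hierarchy that leads from general problem solving through instruction following to mathematics.

Two difficulties stand between such a finding and a guarantee.

(i) **The data do not follow the model.** The inexact causal models of [JSKZ25] still assume that the ICA step is exact. This fails when developers choose base models strategically, withhold poor results or build on each other's checkpoints. The authors leave open how to handle selection bias, violated assumptions and finite samples.

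(ii) **Known efficient algorithms need small deviations.** Robust ICA tolerates a small fraction of outliers [LRV16, KS17, JKV23]. Robust tensor decomposition tolerates an error of small norm [MSS16, SS17]. Selection can push the total variation distance from the model close to one, and can destroy some sources altogether. In addition, HCA searches over $(d!)^K$ alignments of $d$ factors in $K$ domains.

We address both difficulties with **Agnostic Hierarchical Component Analysis (AHCA)**. Our results are as follows.

1. **Agnostic ICA.** On any dataset, the error of AHCA is at most a constant times the distance from the data to the model (Theorem 1). Its running time and sample size do not depend on that distance. To our knowledge, this is the first polynomial-time ICA algorithm with such a guarantee in Wasserstein distance or relative entropy.
2. **Agnostic causal discovery.** The same guarantee holds for the latent hierarchy (Theorem 2), and for the weighted causal graph when the factors are observed (Corollary 1).
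3. **Optimality.** No estimator has a better dependence on the distance, even with unlimited time and data (Proposition 2).

Section 2 defines the distance to the model. Section 3 states the theorems and describes the algorithm. Section 4 treats selection bias and lower bounds. Related work and the main proofs are in the appendices.

### 1.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $W_2$ for the quadratic Wasserstein distance. The letter $\Pi$ always denotes a signed permutation matrix. A dataset has rows $x^{(1)},\dots,x^{(n)}$, subscripts denote coordinates, and $\mathbb E_n$ is the average over rows. The letter $C$ denotes constants that depend only on $\sigma$ and $\gamma$ in Assumption 1.

There are $d\ge2$ latent factors, and we take the scores to lie in $\mathbb R^d$. If there are more benchmarks than factors, first apply any fixed linear map to $\mathbb R^d$ that is injective on the range of the mixing matrix. As is customary for sum-of-squares algorithms, we count semidefinite programs and eigendecompositions of polynomial size as exact polynomial-time operations.

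## 2 The Exact Sampling Hypothesis

In the model of [JS24, JSKZ25], the factors $z$ and scores $x$ in domain $k\in[K]$ satisfy

$$z=W_kz+\Omega_k^{1/2}\varepsilon,\qquad x=x_{0,k}+Gz,\qquad \varepsilon\sim Q_k. \tag{1}$$

The weight matrices $W_k$ are supported on a common directed acyclic graph, whose nodes we list in topological order. Each $\Omega_k$ is positive and diagonal, and $G$ is invertible. Put $B_k=\Omega_k^{-1/2}(I-W_k)$ and $A_k=GB_k^{-1}$. Then $x=x_{0,k}+A_k\varepsilon$.

**Assumption 1.** Under each source law, the coordinates $\varepsilon_j$ are independent with mean $0$ and variance $1$. They satisfy $\mathbb E\exp(\varepsilon_j^2/\sigma^2)\le2$, and each is at $W_2$ distance at least $\gamma>0$ from $N(0,1)$.

The sources may be discrete, may have zero excess kurtosis, and may differ across coordinates and domains. An *ICA model* is a triple $(x_0,A,Q)$ in which $A$ is invertible and $Q$ satisfies Assumption 1. Given such a model, any dataset has *source coordinates*

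$$e^{(t)}=A^{-1}(x^{(t)}-x_0).$$

The identifiability theory for HCA concerns data of the following kind.

**Hypothesis 1.** In each domain, $(e^{(1)},\dots,e^{(n)})$ has law $Q^{\otimes n}$.

### 2.1 A Refined Hypothesis

We replace Hypothesis 1 by a measure of how badly it fails.

**Definition 1.** The *misfit* of a random dataset to an ICA model is

$$\eta=\inf_f\Big\{\mathbb E\,\mathbb E_n|e-f|^2+\frac1n\mathrm{KL}\big(\mathrm{Law}(f^{(1)},\dots,f^{(n)})\,\big\|\,Q^{\otimes n}\big)\Big\},$$

where $f$ ranges over random arrays coupled with the data.

The first term pays for moving rows, and the second pays for reweighting them. The rows need not be independent.

**Proposition 1.** The misfit satisfies the following bounds.

- **(a) Selection.** If i.i.d. draws from the model are filtered independently by any rule with overall retention probability $p$, then $\eta\le\log(1/p)$.
- **(b) Cherry-picking.** If an adversary inspects $N$ draws and keeps $n$ of them, which are then shuffled, then $\eta\le1+\log(N/n)$.
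- **(c) Dependence.** If the law of each $e^{(t)}$ given the earlier rows has expected divergence at most $h$ from $Q$, then $\eta\le h$. For i.i.d. rows whose marginals are those of $Q$, $h$ is their total correlation.
- **(d) Distortion.** If nonlinearity, noise or manipulation moves the rows of an exact sample by mean squared distance $h$ in source coordinates, then $\eta\le h$.
- **(e) Inexact models.** An $\alpha$-inexact model in the sense of [JSKZ25], with sources as in Assumption 1, has $\eta\le2d\alpha$.

*Proof.* For (a)–(c) take $f=e$. In (a), each row has density at most $1/p$ with respect to $Q$. In (b), a union bound over the retained set shows that the joint density is at most $\binom Nn$. Part (c) is the chain rule.

For (d) and (e), let $f$ be the undistorted sample. In (e) we have $e=U\varepsilon$, where $U$ has unit rows and $\sum_{i\ne j}U_{ij}^2\le d\alpha$. Change the signs of the sources so that $U_{ii}\ge0$. Then $\|U-I\|_F^2=2\sum_i(1-U_{ii})\le2\sum_i(1-U_{ii}^2)\le2d\alpha$. ∎

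Our theorems hold for every value of $\eta$. They are informative under the following hypothesis.

**Hypothesis 2.** The misfit in each domain is at most a small constant times $d$.

## 3 Learning Hierarchies from Arbitrary Data

The main result concerns a single domain.

**Theorem 1 (Agnostic ICA).** Fix $\sigma,\gamma>0$. There are a constant $C$ and a randomized polynomial-time algorithm with the following property. Let $n\ge d^C$, and let $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ have any joint law. The algorithm returns a matrix $\hat A$ and vectors $\hat e^{(t)}$ such that, for every ICA model $(x_0,A,Q)$, with $\eta$ the misfit to that model,

$$\mathbb E\min_\Pi\Big(\|A^{-1}\hat A-\Pi\|_F^2+\mathbb E_n|\hat e-\Pi^\top e|^2\Big)\le C\eta+d^Cn^{-1/4}. \tag{2}$$

The algorithm is not told $\eta$ or the source laws, and the bound does not involve the conditioning of $A$. The loss is summed over all $d$ components. Thus a misfit of $\eta$ spoils $O(\eta)$ components, however large $d$ is.

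For several domains, define the *transfer matrices* and their *strengths*

$$T_k=A_1^{-1}A_k=B_1B_k^{-1},\qquad \psi_{ij}=\Big(\frac1K\sum_k(T_k)_{ij}^2\Big)^{1/2}\quad(i\ne j).$$

These encode the hierarchy. If $\psi_{ij}>0$, then $j$ is an ancestor of $i$. Conversely, suppose the edge $j\to i$ is the only directed path from $j$ to $i$. Then

$$(T_k)_{ij}=(W_k-W_1)_{ij}\sqrt{(\Omega_k)_{jj}/(\Omega_1)_{ii}}.$$

So if the weight of each such edge varies across domains, the ancestor relation is the transitive closure of $\{j\to i:\psi_{ij}>0\}$. The non-degeneracy assumption of [JSKZ25] implies this variation.

Fix a threshold $\beta>0$. A reported set of pairs makes one *mistake* for each reported pair that is not an ancestor relation, and one for each omitted pair of strength at least $\beta$. Mistakes are counted under the best relabeling of the latent nodes.

**Theorem 2 (Agnostic hierarchy recovery).** Suppose each domain supplies $n\ge d^C$ rows, and let $\rho$ be given. A polynomial-time algorithm returns $\hat A_1,\hat T_1,\dots,\hat T_K$ with the following property. Consider any model (1) that satisfies Assumption 1 and has $\|T_k\|,\|T_k^{-1}\|\le\rho$. Let $\eta_k$ be the misfit in domain $k$. Then one random $\Pi$ attains (2) in domain 1 and satisfies, for all $k$,

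$$\mathbb E\|\hat T_k-\Pi^\top T_k\Pi\|_F^2\le C\rho^8\big(\eta_1+\eta_k+d^Cn^{-1/4}\big).$$

If we report the pairs of estimated strength at least $\beta/2$, the expected number of mistakes is at most

$$\frac{C\rho^8}{\beta^2}\Big(\eta_1+\frac1K\sum_k\eta_k+d^Cn^{-1/4}\Big).$$

Since $A_1=GB_1^{-1}$, this also recovers the mixing matrix and the factors up to the triangular ambiguity present in [JSKZ25]. When the factors are observed, as in the LiNGAM model [SHHK06], one domain is enough and there is no ambiguity.

**Corollary 1.** Suppose $G=I$, $K=1$ and $\|B_1\|,\|B_1^{-1}\|\le\rho$, with the causal order unknown. From $n\ge d^C$ rows, a polynomial-time algorithm returns $\hat B$ with $\mathbb E\|\hat B-B_1\|_F^2\le C\rho^8(\eta_1+d^Cn^{-1/4})$.

| Method | Sources | Deviation covered | Time |
|---|---|---|---|
| HCA [JSKZ25] | Non-Gaussian | None in the identifiability theorem | $(d!)^K$ alignments |
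| [KS17] | Nonzero excess kurtosis | Small fraction of outliers | Polynomial |
| [JKV23] | Uniform | Small fraction of outliers | Polynomial |
| [MSS16, SS17] | Given through a tensor | Tensor error of small norm | Polynomial |
| AHCA | Assumption 1 | Any misfit, informative up to order $d$ | Polynomial |

*Table 1: Guarantees for recovering components. Outlier models are not comparable with ours, because a few distant outliers can have large misfit.*

### 3.1 Agnostic Hierarchical Component Analysis (AHCA)

Steps 1–3 are run in each domain.

**1. Whitening and smoothing.** We whiten the data and add Gaussian noise. The noise only rescales the higher cumulants. It also gives the source law a transportation inequality, which converts reweighting into displacement. The smoothed rows are then within mean squared distance $O(\eta)$ of a rotated exact sample.

**2. Repairing the data.** We look for the smallest displacement of the rows after which their low-order moments factorize in some orthonormal basis. We solve the sum-of-squares relaxation of this problem. The key fact is that if two arrays $s,s'$ have factorizing moments, $s$ is non-Gaussian and $U$ is orthogonal, then

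$$\sum_j\Big(1-\sum_iU_{ij}^4\Big)\le C\,\mathbb E_n|s'-Us|^2+\text{sampling error}.$$

The left side vanishes exactly at signed permutations. Proposition 3 proves this inequality by sums of squares of constant degree, so it holds for the relaxation too.

**3. Rounding.** Random contractions of the relaxed solution produce candidate directions. Some true directions may be missing, and some candidates may be spurious. A greedy linear independence test limits both kinds of error to $O(\eta)$.

**4. Alignment.** Every invertible triangular matrix satisfies $T\circ T^{-\top}=I$, where $\circ$ is the entrywise product. Applied to an estimate of $A_1^{-1}A_k$, this identity reveals which sources correspond across domains. It replaces the search over permutations by one assignment problem per domain.

## 4 Consequences and Limits

### 4.1 Recovery under Selection Bias

Suppose developers are i.i.d., and each has a potential score vector for every base model, with marginal laws (1). A developer may see all of these vectors, along with any private information. The developer then reports one of them, or none.

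Let $p_k$ be the probability of a report for base model $k$. Proposition 1(a) gives $\eta_k\le\log(1/p_k)$. If every $p_k\ge p$, then for fixed $\rho,\beta$ AHCA makes $O(\log(1/p))$ mistakes, up to the sampling term. It needs no ignorability, overlap, instrument or model of the selection rule. This answers the selection question of [JSKZ25] for the structural parameters of their model.

The number of observed rows and the running time do not depend on $p$. Take $p=e^{-cd}$ with $c=c(\sigma,\gamma)$ small. With polynomially many rows, (2) shows that in expectation 99% of the columns of $A^{-1}\hat A$ lie within $0.01$ of distinct signed coordinate vectors.

### 4.2 The Error Is Unavoidable

**Proposition 2.** Suppose Assumption 1 admits the uniform law on $[-\sqrt3,\sqrt3]$. The following hold for every $n$ and every estimator.

(a) For each $h\le d/3$, there is an instance with misfit at most $h$ and $\mathbb E\min_\Pi\|A^{-1}\hat A-\Pi\|_F^2\ge h/4$.

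(b) Let $K=2$, $\rho=4$ and $\beta=1/3$. For each integer $m\le d/2$, there is an instance that involves only selection, has retention probability at least $4^{-m}$, and forces at least $m/2$ expected mistakes.

*Proof.* (a) Let $U$ rotate $\lfloor d/2\rfloor$ disjoint coordinate planes by a common angle of at most $\pi/4$, chosen so that $\|U-I\|_F^2=h$. In each row of $U$ the diagonal entry has the largest magnitude, so $I$ is a nearest signed permutation. An exact sample from $(0,I,Q)$ has misfit at most $h$ to $(0,U,Q)$. The two Frobenius errors of any $\hat A$ sum to at least $\sqrt h$. Their squares therefore sum to at least $h/2$.

(b) Let $T$ be block diagonal, with $m$ blocks $\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and an identity block. It maps the source cube into itself, and $\det T=4^{-m}$. Start with the edgeless model $A_1=A_2=I$, and in domain 2 retain only points in the image of the cube under $T$. The result is an exact sample from the model $A_1=I$, $A_2=T$, which has $m$ edges of strength $8^{-1/2}>1/3$. An output with $\ell$ pairs makes $\ell$ mistakes in the first model and at least $m-\ell$ in the second. ∎

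## 5 Discussions

**For model evaluators:** Good fit does not rule out selection. The selected data in Proposition 2(b) fit a hierarchy perfectly, although the population has none. A hierarchy with few edges can therefore be an artifact, while one with many strong edges requires exponentially severe selection to fabricate. Our results neither confirm nor refute the three-factor hierarchy of [JSKZ25].

**For causal representation learning:** Dependent sources, dependent rows, nonlinearity and selection can be handled by one estimator. It need not know which of them occurred.

**For algorithm design:** The exponents in our running time and sample size are large and depend on $\sigma$ and $\gamma$. We make no claim of practicality. Finding a fast algorithm with the same guarantee, and allowing distant outliers as well, are left open.

## References

- [Bri66] E. Bristol. On a new measure of interaction for multivariable process control. *IEEE Trans. Automat. Control*, 1966.
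- [BS24] S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
- [CCN21] H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021. arXiv:2102.11476.
- [Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- [HL18] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
- [JBB26] A. Jha, M. Besserve and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081.
- [JKV23] H. Jia, P. Kothari and S. Vempala. Beyond moments: Robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289.
- [JS24] J. Jin and V. Syrgkanis. Learning linear causal representations from general environments: Identifiability and intrinsic ambiguity. *NeurIPS*, 2024.
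- [JSKZ25] J. Jin, V. Syrgkanis, S. Kakade and H. Zhang. Discovering hierarchical latent capabilities of language models via causal representation learning. arXiv:2506.10378.
- [KMKC26] A. Kouridakis, A. Mehrotra, A. Kalavasis and C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.
- [KS17] P. Kothari and D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
- [LJA26] I. Lee, T. Jin and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- [LMZ24] J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
- [LRV16] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- [Mir60] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.
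- [MK24] M. Mahvari and G. Kramer. Stability of the Ghurye–Olkin characterization of vector Gaussian distributions. arXiv:2405.01707.
- [MSS16] T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- [OV00] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- [QMHL26] Y. Qiu, F. Montagna, S. Huang and F. Locatello. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075.
- [Sch23] A. Schell. A robustness analysis of blind source separation. arXiv:2303.10104.
- [SHHK06] S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- [SS17] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
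- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZJS22] B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

# Appendices

## A Related Work

**Causal representation learning.** Model (1) and its identifiability theory come from [JS24, JSKZ25]. Finite-sample guarantees for a correctly specified linear model with interventions are given in [LJA26].

**Stability and robustness of ICA.** Exact identifiability follows from the Darmois–Skitovich theorem [Com94]. Stability under small deviations is studied in [Sch23, BS24, MK24]. Wasserstein distance serves as a contrast function in [JBB26], and as a corruption model for other estimation problems in [ZJS22]. The closest algorithmic results are [KS17] and [JKV23]. The latter attains optimal total variation error for uniform sources under a small fraction of outliers.

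**Selection bias.** Truncated statistics obtains consistent estimates in parametric models, given access to the truncation set or a bound on its complexity [DGTZ18, LMZ24, KMKC26]. Score-based causal discovery under hard selection is studied in [QMHL26]. We restrict neither the form of the selection rule nor the sources to a parametric family. Consistency is then impossible, by Proposition 2.

**Techniques.** The sum-of-squares search for a nearby well-behaved dataset is due to [KS17]; see also [HL18]. Rounding by a random contraction and a power step follows [MSS16, SS17]. Passing from entropy to displacement is the method of Marton and Talagrand [Tal96]. The matrix $T\circ T^{-\top}$ is the relative gain array of control theory [Bri66]. The new ingredients are the certificate in Proposition 3, which is linear in the squared displacement, and the rounding bound in Proposition 4, which is linear in the total defect.

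## B Details of AHCA and Its Theoretical Guarantee

We use three published results.

**Fact 1** ([CCN21, Theorem 2], [OV00]). Let $\mu$ be a law on $\mathbb R$ with $\iint e^{(x-x')^2/\sigma_0^2}\,d\mu\,d\mu\le C_0$, and let $\tau>\sigma_0$. Then $\mu*N(0,\tau^2)$ satisfies a log-Sobolev inequality whose constant depends only on $\sigma_0,C_0,\tau$. Any finite product $\nu$ of such laws satisfies the same inequality. Hence $W_2^2(\nu',\nu)\le C'\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$, with $C'=C'(\sigma_0,C_0,\tau)$.

**Fact 2** ([Mir60]). The ordered singular values of two matrices of equal size satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

**Fact 3** ([Tro15, Theorem 4.1.1]). For symmetric $d\times d$ matrices $X_b$ and independent standard normals $g_b$, we have $\mathbb E\|\sum_bg_bX_b\|\le(2\|\sum_bX_b^2\|\log2d)^{1/2}$.

### B.1 Whitening and Smoothing

Put $\tau=2\sigma$ and $\lambda=\sqrt{1+\tau^2}$. Let $Q_\tau$ be the law of $(\varepsilon+\tau g)/\lambda$, where $\varepsilon\sim Q$ and $g\sim N(0,I)$ are independent.

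**Lemma 1.** There are $r_0\ge3$, $\gamma_0>0$ and $\Lambda$, depending only on $\sigma,\gamma$, such that the cumulants $\kappa_{j,r}$ of each coordinate $j$ of $Q_\tau$ satisfy

$$\sum_{r=3}^{r_0}\kappa_{j,r}^2\ge\gamma_0,\qquad \kappa_{j,r}^2\le\Lambda\quad(r\le4r_0).$$

*Proof.* The one-dimensional laws allowed by Assumption 1 form a weakly compact set. Every moment is continuous on this set, by uniform integrability. Each such law has a nonzero cumulant of order at least $3$, because the normal law is determined by its moments. A finite subcover gives $r_0$ and a uniform lower bound, and continuity gives the upper bound. Smoothing multiplies the cumulant of order $r\ge3$ by $\lambda^{-r}$. ∎

**Step 1 of the algorithm.** Use a singular value decomposition to write

$$x^{(t)}-\mathbb E_nx=L\tilde x^{(t)},\qquad \mathbb E_n\tilde x=0,\qquad \mathbb E_n\tilde x\tilde x^\top=I.$$

This is possible for $n>d$, even if $L$ is singular. Draw independent $g^{(t)}\sim N(0,I)$ and set $y^{(t)}=(\tilde x^{(t)}+\tau g^{(t)})/\lambda$.

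For the analysis, fix an ICA model with finite misfit $\eta$. Take a polar decomposition $A^{-1}L=JR^\top$, with $J$ positive semidefinite and $R$ orthogonal.

**Lemma 2.** Let $n\ge2d$. On an extension of the probability space there is an array $s$ with law $Q_\tau^{\otimes n}$ such that

$$\mathbb E\Big[|\mathbb E_ne|^2+\|J-I\|_F^2+\mathbb E_n|R^\top y-s|^2\Big]\le C\eta',\qquad \eta':=\eta+d^2/n.$$

*Proof.* Choose $f$ in Definition 1 with value at most $\eta'$. The vectors $g'^{(t)}=R^\top g^{(t)}$ are i.i.d. standard normal and independent of $(x,f)$. Adding $\tau g'$ to $f$ therefore does not increase its divergence from the correspondingly smoothed product law. Fact 1 applies with $\sigma_0^2=2\sigma^2$ and $C_0=4$. It gives a coupling with $s\sim Q_\tau^{\otimes n}$ for which $\mathbb E\,\mathbb E_n|f+\tau g'-\lambda s|^2\le C\eta'$. The same bound then holds with $e$ in place of $f$. Averaging over rows and using $\mathbb E|\mathbb E_ng'|^2=\mathbb E|\mathbb E_ns|^2=d/n$ gives $\mathbb E|\mathbb E_ne|^2\le C\eta'$.

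Let $\mathsf X,\mathsf G,\mathsf S$ be the $d\times n$ matrices with columns $R^\top\tilde x^{(t)}$, $g'^{(t)}$ and $s^{(t)}$, each divided by $\sqrt n$. The rows of $\mathsf X$ are orthonormal. Since $e-\mathbb E_ne=JR^\top\tilde x$,

$$\mathbb E\|J\mathsf X+\tau\mathsf G-\lambda\mathsf S\|_F^2\le C\eta'. \tag{3}$$

Any wide matrix $M$ is within Frobenius distance $\|MM^\top-I\|_F$ of a matrix with orthonormal rows. Hence there is such a matrix $\mathsf S_0$ with $\mathbb E\|\mathsf S-\mathsf S_0\|_F^2\le Cd^2/n$.

The projection of $\mathsf G$ onto the row space of $\mathsf X$ has expected squared norm $d^2/n$. What remains is a $d\times(n-d)$ Gaussian matrix with entries of variance $1/n$. So there is $\mathsf G_0$ with orthonormal rows, $\mathsf G_0\mathsf X^\top=0$ and $\mathbb E\|\mathsf G-\mathsf G_0\|_F^2\le Cd^2/n$.

Thus (3) also holds with $\mathsf G_0,\mathsf S_0$. The singular values of $J\mathsf X+\tau\mathsf G_0$ are $(\sigma_i(J)^2+\tau^2)^{1/2}$, and those of $\lambda\mathsf S_0$ all equal $\lambda$. For $a\ge0$,

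$$\big|\sqrt{a^2+\tau^2}-\lambda\big|=\frac{|a-1|(a+1)}{\sqrt{a^2+\tau^2}+\lambda}\ge\frac{|a-1|}{2\lambda}.$$

Fact 2 now gives $\mathbb E\|J-I\|_F^2\le C\eta'$. Finally, $\lambda^2\,\mathbb E_n|R^\top y-s|^2=\|\mathsf X+\tau\mathsf G-\lambda\mathsf S\|_F^2$. This matrix differs from the one in (3) by $(I-J)\mathsf X$, whose norm is $\|J-I\|_F$. ∎

### B.2 A Sum-of-Squares Darmois–Skitovich Inequality

Define polynomials $\mu_q$, which express moments through cumulants, by the formal identity

$$\sum_q\mu_q(\kappa)\frac{z^q}{q!}=\exp\Big(\sum_r\kappa_r\frac{z^r}{r!}\Big).$$

Put $\zeta=n^{-1/4}$.

**Definition 2.** A *regular array* consists of vectors $s^{(1)},\dots,s^{(n)}\in\mathbb R^d$ and numbers $\kappa_{j,r}$ and $\xi_\alpha$ that satisfy

$$\kappa_{j,1}=0,\quad\kappa_{j,2}=1,\quad\kappa_{j,r}^2\le\Lambda,\quad\xi_\alpha^2\le1,\qquad \mathbb E_ns^\alpha=\prod_j\mu_{\alpha_j}(\kappa_j)+\zeta\xi_\alpha. \tag{4}$$

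Here $r\le4r_0$, and $\alpha$ ranges over multi-indices with $1\le|\alpha|\le4r_0$.

We treat all these quantities as indeterminates subject to polynomial constraints. Write $f\preceq g$ if $g-f$ is a sum of squares, plus sum-of-squares multiples of the inequality constraints, plus polynomial multiples of the equality constraints, with every term of degree at most $C$. Equalities are understood modulo the equality constraints.

The relation $\preceq$ is preserved by addition and by multiplication with a sum of squares. We use three standard certificates: the Cauchy–Schwarz inequality, the bound $2ab\preceq\theta a^2+b^2/\theta$ for a number $\theta>0$, and the fact that a nonnegative form in two variables is a sum of squares.

Call $p$ *$B$-bounded* if $p^2\preceq B^2$. This implies $p\preceq B$, and such bounds add and multiply. *Bounded* means $C$-bounded, and *negligible* means $\zeta d^C$-bounded. We take $n$ to be at least a large enough power of $d$ that $\zeta d^C\le1$ for each exponent arising in this subsection. In particular, a $d\times d$ matrix with negligible entries has squared Frobenius norm $\preceq\zeta$.

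**Lemma 3.** Let $s$ be a regular array. Let the entries of $u$ and $c$, and the scalars $h^{(t)}$, be polynomials of degree at most $C$, possibly involving further indeterminates.

(a) If $|u|^2=1$ and $q\le4r_0$, then $\mathbb E_n\langle u,s\rangle^q$ is bounded.

(b) For $q\le r_0$,

$$\sum_j\big(\mathbb E_n[h\,(s_j^q-\mu_q(\kappa_j))]\big)^2\preceq C\,\mathbb E_nh^2,\qquad\big\|\mathbb E_n[h\,(ss^\top-I)]\big\|_F^2\preceq C\,\mathbb E_nh^2.$$

(c) If $\mathbb E_nh^2\preceq C$, then $\mathbb E_n[h\langle c,s\rangle^2]\preceq C'|c|^2$ for a constant $C'$.

*Proof.* (a) By (4) and the generating function, $\mathbb E_n\langle u,s\rangle^q$ equals $\mu_q(k)$ plus a negligible term, where $k_r=\sum_j\kappa_{j,r}u_j^r$. We have $k_1=0$. For $r\ge2$, Cauchy–Schwarz and $u_j^2\preceq1$ give $k_r^2\preceq|u|^2\sum_j\kappa_{j,r}^2u_j^{2r-2}\preceq\Lambda$.

(b) Let $\phi$ be either $(s_j^q-\mu_q(\kappa_j))_j$ or $(s_is_j-\mathbf 1_{i=j})_{i\le j}$. By (4), $\mathbb E_n\phi\phi^\top$ is a diagonal matrix with bounded entries, plus $\zeta$ times a matrix with bounded entries. Since $\phi$ has at most $d^2$ entries and $\zeta d^2\le1$, we get $\mathbb E_n\langle b,\phi\rangle^2\preceq C_1|b|^2$ for every polynomial vector $b$. Take $b=\mathbb E_n[h\phi]$. Then

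$$|b|^2=\mathbb E_n[h\langle b,\phi\rangle]\preceq\tfrac{C_1}2\mathbb E_nh^2+\tfrac1{2C_1}\mathbb E_n\langle b,\phi\rangle^2\preceq\tfrac{C_1}2\mathbb E_nh^2+\tfrac12|b|^2.$$

Rearranging proves both claims.

(c) Let $M=\mathbb E_n[h(ss^\top-I)]$, so that $\|M\|_F^2\preceq C$ by (b). Then

$$\mathbb E_n[h\langle c,s\rangle^2]=c^\top Mc+|c|^2\,\mathbb E_nh\preceq\tfrac12(1+\|M\|_F^2)|c|^2+\tfrac12(1+\mathbb E_nh^2)|c|^2.\qquad∎$$

Part (c) is exactly quadratic in $c$. This matters because $c$ will be an indeterminate error vector, and a polynomial certificate cannot normalize it.

**Proposition 3.** Let $(s,\kappa,\xi)$ and $(s',\kappa',\xi')$ be regular arrays, and let $UU^\top=U^\top U=I$. Put $\Delta=\mathbb E_n|s'-Us|^2$. Then

$$\sum_j\Big(\sum_{r=3}^{r_0}\kappa_{j,r}^2\Big)\Big(1-\sum_iU_{ij}^4\Big)\preceq C(\Delta+\zeta).$$

*Proof.* Put $\tilde s=U^\top s'$, so that $\Delta=\mathbb E_n|\tilde s-s|^2$.

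*Comparing moments.* For $1\le q<r_0$, define $(M_q)_{jl}=\mathbb E_ns_j^qs_l$ and $(\tilde M_q)_{jl}=\mathbb E_n\tilde s_j^q\tilde s_l$. We claim that

$$\|\tilde M_q-M_q\|_F^2\preceq C(\Delta+\zeta). \tag{5}$$

The $(j,l)$ entry of the difference is

$$\mathbb E_n[(\tilde s_j^q-s_j^q)\tilde s_l]+\mathbb E_n[(s_j^q-\mu_q(\kappa_j))(\tilde s_l-s_l)]+\mu_q(\kappa_j)\,\mathbb E_n[\tilde s_l-s_l].$$

The third term is negligible. For the second, apply Lemma 3(b) with $h=\tilde s_l-s_l$ and sum over $l$. The squares of these terms sum to $\preceq C\Delta$.

For the first term, fix $j$ and let $c=\mathbb E_n[(\tilde s_j^q-s_j^q)\tilde s]$. Write $\tilde s_j^q-s_j^q=(\tilde s_j-s_j)p$, where $p$ is a form of degree $q-1$ in $\tilde s_j,s_j$. Then $p^4\preceq C(\tilde s_j^{4q-4}+s_j^{4q-4})$, so $\mathbb E_np^4\preceq C$ by Lemma 3(a). Lemma 3(c), applied to $s'$ with $h=p^2$, gives $\mathbb E_n[p^2\langle Uc,s'\rangle^2]\preceq C'|c|^2$. Hence

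$$|c|^2=\mathbb E_n\big[(\tilde s_j-s_j)\,p\,\langle Uc,s'\rangle\big]\preceq\tfrac{C'}2\mathbb E_n(\tilde s_j-s_j)^2+\tfrac12|c|^2.$$

Rearranging and summing over $j$ proves (5).

*Passing to cumulants.* Define

$$H_q=\mathrm{diag}(\kappa_{j,q+1})_j,\qquad(\tilde H_q)_{jl}=\sum_i\kappa'_{i,q+1}U_{ij}^qU_{il}.$$

Also put $D_b=\mathrm{diag}(\mathbb E_ns_j^b)_j$ and $\tilde D_b=\mathrm{diag}(\mathbb E_n\tilde s_j^b)_j$. Differentiate

$$\exp\Big(\sum_{i,r}\kappa'_{i,r}(zU_{ij}+z'U_{il})^r/r!\Big)$$

in $z'$ at $z'=0$, and compare coefficients of $z^q$. By (4), up to negligible entries,

$$\tilde M_q=\sum_{a=1}^q\binom qa\tilde D_{q-a}\tilde H_a,\qquad\text{and likewise}\qquad M_q=\sum_{a=1}^q\binom qaD_{q-a}H_a.$$

Subtracting gives, again up to negligible entries,

$$\tilde H_q-H_q=\tilde M_q-M_q-\sum_{a=1}^{q-1}\binom qa\Big[\tilde D_{q-a}(\tilde H_a-H_a)+(\tilde D_{q-a}-D_{q-a})H_a\Big].$$

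The matrices $\tilde D_b$ and $H_a$ are diagonal with bounded entries. The difference $\tilde D_1-D_1$ is negligible. For $b\ge2$, $\tilde D_b-D_b$ is the diagonal part of $\tilde M_{b-1}-M_{b-1}$. Induction on $q$ and (5) therefore give $\|\tilde H_q-H_q\|_F^2\preceq C(\Delta+\zeta)$.

Multiply $\tilde H_q-H_q$ on the right by $U^\top$, which preserves the Frobenius norm, and put $r=q+1$. We obtain

$$\sum_{i,j}X_{ij}^2\preceq C(\Delta+\zeta),\qquad X_{ij}:=\kappa'_{i,r}U_{ij}^{r-1}-\kappa_{j,r}U_{ij}.$$

*Eliminating $\kappa'$.* The hypotheses are unchanged if we exchange the two arrays and transpose $U$. So the same bound holds for $Y_{ij}:=\kappa_{j,r}U_{ij}^{r-1}-\kappa'_{i,r}U_{ij}$. Observe that

$$X_{ij}+U_{ij}^{r-2}Y_{ij}=\kappa_{j,r}U_{ij}\big(U_{ij}^{2r-4}-1\big).$$

Put $p_{ij}=U_{ij}^2$, so that $p_{ij}\preceq1$. For $r\ge3$ we have $(1-p_{ij})^2\preceq(1-p_{ij}^{r-2})^2$, because the difference is $(1-p_{ij})^2$ times a polynomial in $p_{ij}$ with nonnegative coefficients. It follows that

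$$\sum_{i,j}\kappa_{j,r}^2\,p_{ij}(1-p_{ij})^2\preceq2\sum_{i,j}(X_{ij}^2+Y_{ij}^2)\preceq C(\Delta+\zeta). \tag{6}$$

Finally, $\sum_ip_{ij}=1$ gives the identity

$$2\sum_ip_{ij}(1-p_{ij})^2-\Big(1-\sum_ip_{ij}^2\Big)=\sum_{i,l,m\ \mathrm{distinct}}p_{ij}p_{lj}p_{mj},$$

where the last sum is over ordered triples. The right side is a sum of squares. Combine this with (6) and sum over $3\le r\le r_0$. ∎

**Step 2 of the algorithm.** Take as indeterminates a regular array $(s',\kappa',\xi')$ and a matrix $V$ with rows $v_i$, subject to $VV^\top=V^\top V=I$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of a fixed, sufficiently large constant degree, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ whenever $0\preceq f$. Find one that minimizes

$$\tilde{\mathbb E}\,\mathbb E_n|Vy-s'|^2.$$

This is a semidefinite program of polynomial size. Define a linear map on symmetric matrices by

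$$\Phi(X)=\tilde{\mathbb E}\sum_i(v_i^\top Xv_i)\,v_iv_i^\top.$$

### B.3 Rounding

Give the symmetric matrices the Frobenius inner product. For a unit vector $u$, write $P_u=uu^\top$ and $q(u)=\langle P_u,\Phi P_u\rangle=\tilde{\mathbb E}\sum_i\langle v_i,u\rangle^4$.

**Lemma 4.** Let $u,a,b$ be unit vectors.

(a) $\Phi$ is self-adjoint, has spectrum in $[0,1]$, and has trace $d$.

(b) $\Phi(P_u)$ is positive semidefinite with trace $1$.

(c) $(a^\top\Phi(P_u)b)^2\le b^\top\Phi(P_a)b$.

(d) If $(E_m)$ is an orthonormal basis of the symmetric matrices, then $\|\sum_m\Phi(E_m)^2\|\le1$.

*Proof.* Part (a) follows from $0\preceq\sum_i(v_i^\top Xv_i)^2\preceq\|VXV^\top\|_F^2=\|X\|_F^2$ and $\sum_i|v_i|^4=d$. Part (b) follows from positivity on squares and $\sum_i\langle v_i,u\rangle^2=1$. Part (c) is Cauchy–Schwarz for the families $\langle v_i,u\rangle^2$ and $\langle v_i,a\rangle\langle v_i,b\rangle$, together with $q(u)\le1$.

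For (d), take an orthonormal basis $(b_l)$ of $\mathbb R^d$ and put $X_l=(ub_l^\top+b_lu^\top)/2$. By (a),

$$\sum_m|\Phi(E_m)u|^2=\sum_l\|\Phi X_l\|_F^2\le\sum_l\langle X_l,\Phi X_l\rangle=\tilde{\mathbb E}\sum_i\langle v_i,u\rangle^2|v_i|^2=1.\qquad∎$$

**Step 3 of the algorithm.** Put $\theta=1/200$ and repeat the following $n$ times.

1. Draw a standard Gaussian element $\Gamma$ of the space of symmetric matrices. Let $u$ be a top unit eigenvector of $\Phi(\Gamma)$.
2. If $q(u)\ge1-\theta$, let $c$ be a top unit eigenvector of $\Phi(P_u)$, and call $c$ a *candidate*.
3. Keep the candidate if $P_c$ has distance at least $1/2$ from the span of the matrices $P_{c'}$ of the candidates kept earlier.

Form a $d\times d$ matrix whose columns are the first $d$ kept vectors, padded with zeros if necessary. Let $\hat R$ be a nearest orthogonal matrix. Output $\hat A=L\hat R$ and $\hat e^{(t)}=\hat R^\top\tilde x^{(t)}$. If the program in Step 2 is infeasible, use $\hat R=I$.

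**Proposition 4.** Let $R$ be any orthogonal matrix, with columns $a_j$. Put $\delta_j=1-q(a_j)\ge0$ and $\delta=\sum_j\delta_j$. With probability at least $1-d\exp(-nd^{-C})$,

$$\min_\Pi\|\hat R-R\Pi\|_F^2\le C\delta.$$

*Proof.* By Lemma 4(a), every unit vector $u$ satisfies

$$\|\Phi P_u-P_u\|_F\le\|(\mathrm{Id}-\Phi)^{1/2}P_u\|_F=\sqrt{1-q(u)}. \tag{7}$$

*Every candidate is nearly parallel or nearly orthogonal to $a_j$.* Let $c$ be a candidate arising from $u$. By Lemma 4(b), the top eigenvalue of $\Phi(P_u)$ is at least $1-\theta$, and the others lie in $[0,\theta]$. Hence $\langle u,c\rangle^2\ge1-2\theta$. Together with (7), this gives

$$\|P_c-P_u\|_F\le2\sqrt\theta,\qquad\|\Phi P_c-P_c\|_F\le3\sqrt\theta. \tag{8}$$

For a unit vector $b\perp a_j$, Lemma 4(b) gives $b^\top\Phi(P_{a_j})b\le\delta_j$. Put $\nu=a_j^\top\Phi(P_u)a_j$. By Lemma 4(c),

$$|\Phi(P_u)a_j-\nu a_j|^2\le\delta_j.$$

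Expand $a_j$ in eigenvectors of $\Phi(P_u)$. If $\nu\ge1/2$, the left side is at least $(1/2-\theta)^2(1-\langle c,a_j\rangle^2)$. If $\nu<1/2$, it is at least $(1/2-\theta)^2\langle c,a_j\rangle^2$. Therefore

$$\min\{\langle c,a_j\rangle^2,\ 1-\langle c,a_j\rangle^2\}\le5\delta_j\qquad\text{for all }j. \tag{9}$$

Call $j$ *good* if $\delta_j\le\theta^2$. At most $\delta/\theta^2$ indices are not good. Say that $c$ *matches* a good $j$ if $1-\langle c,a_j\rangle^2\le5\delta_j$. In that case $\|P_c-P_{a_j}\|_F\le\sqrt{10}\,\theta$. So a candidate matches at most one index, and each index is matched by at most one kept candidate. Call a candidate *spurious* if it matches no good index.

*Every good index receives a candidate.* Fix a good $j$. Write $\Gamma=gP_{a_j}+\Gamma'$, where $g$ is standard normal and independent of $\Gamma'$. Jensen's inequality, Fact 3 and Lemma 4(d) give

$$\mathbb E\|\Phi\Gamma'\|\le\mathbb E\|\Phi\Gamma\|\le\ell:=\sqrt{2\log2d}.$$

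With probability at least $d^{-C}$, both $\|\Phi\Gamma'\|\le2\ell$ and $g\ge2\ell/\theta$. On this event, (7) gives $\|\Phi(\Gamma)/g-P_{a_j}\|\le2\theta$. The sine of the angle between $u$ and $a_j$ is then at most $2\theta/(1-2\theta)$, so $\|P_u-P_{a_j}\|_F\le5\theta$. The triangle inequality in (7) gives $1-q(u)\le(6\theta)^2\le\theta$. Thus a candidate is produced, and it matches $j$ by (8) and (9).

By a union bound, with the stated probability every good index is matched by some candidate. We work on this event.

*Few spurious candidates are kept.* Let $\mathcal P$ be the orthogonal projection onto the complement of $\mathrm{span}\{P_{a_j}:j\text{ good}\}$, and put $\Phi_0=\mathcal P\Phi\mathcal P$. The matrices $P_{a_j}$ are orthonormal, so

$$\operatorname{tr}\Phi_0=d-\sum_{j\ \mathrm{good}}(1-\delta_j)\le(1+\theta^{-2})\delta.$$

For a spurious $c$, (9) gives $\|P_c-\mathcal PP_c\|_F^2=\sum_{j\ \mathrm{good}}\langle c,a_j\rangle^4\le5\theta^2$. With (8), this yields

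$$\|\Phi_0P_c-P_c\|_F\le2\sqrt5\,\theta+3\sqrt\theta\le1/4.$$

Apply Gram–Schmidt to the kept matrices in order. This produces orthonormal matrices $F_c$ with $\langle F_c,P_c\rangle\ge1/2$. For a spurious kept $c$,

$$1/4\le\langle F_c,\Phi_0P_c\rangle\le\langle F_c,\Phi_0F_c\rangle^{1/2}.$$

So the number $m_0$ of spurious kept candidates is at most $16\operatorname{tr}\Phi_0\le C\delta$.

*Few good indices are lost.* Let $m_1$ be the number of good indices matched by a kept candidate, and let $m_2$ be the number of other good indices. The span $\mathcal S$ of all kept matrices has dimension $m_0+m_1$.

For an index of the first kind, the projection of $P_{a_j}$ onto $\mathcal S$ has squared norm at least $1-10\delta_j$. For an index of the second kind, a matching candidate was rejected. Then $P_{a_j}$ is within $1/2+\sqrt{10}\,\theta$ of $\mathcal S$, and the squared norm of its projection is at least $1/2$. These squared norms sum to at most $\dim\mathcal S$. Hence

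$$m_1-10\delta+m_2/2\le m_0+m_1,$$

and so $m_2\le C\delta$.

Since $m_1\le d$, truncation to $d$ columns discards at most $m_0$ vectors. Therefore all but $C\delta$ columns match distinct good indices. A matching column has squared distance at most $10\delta_j$ from one of $\pm a_j$. Every other column contributes at most $4$. Passing to a nearest orthogonal matrix at most doubles the distance to $R\Pi$. ∎

### B.4 Proof of Theorem 1

Take $s,J,R$ from Lemma 2, and put $\omega=\mathbb E_n|R^\top y-s|^2$. By Lemma 1 and Chebyshev's inequality, $s$ and its true cumulants form a regular array, except with probability at most $d^C/(n\zeta^2)=d^Cn^{-1/2}$.

On this event, $(V,s')=(R^\top,s)$ is feasible in Step 2. So the optimal value is at most $\omega$. Put $U=VR$. Since

$$s'-Us=(s'-Vy)+U(R^\top y-s),$$

we have $\tilde{\mathbb E}\,\mathbb E_n|s'-Us|^2\le4\omega$. Substitute the numerical array $s$ into Proposition 3 and apply $\tilde{\mathbb E}$. As $U_{ij}=\langle v_i,a_j\rangle$, Lemma 1 gives

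$$\gamma_0\sum_j\delta_j\le C(\omega+\zeta).$$

Now apply Proposition 4. On either failure event, $\|\hat R-R\Pi\|_F^2\le4d$ for every $\Pi$. Using Lemma 2 to bound $\mathbb E\omega$, we conclude that

$$\mathbb E\min_\Pi\|\hat R-R\Pi\|_F^2\le C\eta+d^Cn^{-1/4}.$$

Finally, $A^{-1}\hat A=JR^\top\hat R$ and $e=\mathbb E_ne+JR^\top\tilde x$. Both $\|A^{-1}\hat A-\Pi\|_F$ and $(\mathbb E_n|\hat e-\Pi^\top e|^2)^{1/2}$ are therefore at most

$$\|\hat R-R\Pi\|_F+\|J-I\|_F+|\mathbb E_ne|.$$

Lemma 2 bounds the last two terms, which proves (2). The algorithm never uses the model, so the bound holds for every model. ∎

### B.5 Proof of Theorem 2 and Corollary 1

Let $\Pi_k$ attain the minimum in (2) in domain $k$, and write $\hat A_k=A_k(\Pi_k+E_k)$. Fix $k$ and put

$$\epsilon=\|E_1\|_F+\|E_k\|_F,\qquad N=\Pi_1^\top T_k\Pi_k.$$

Note that $\rho\ge1$. The matrix $\hat A_1$ may be singular, so we estimate $N$ without inverting it.

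*Estimating $N$ and $N^{-1}$.* We have

$$[\hat A_1,\hat A_k]=A_1\Pi_1\big([I,N]+[\Pi_1^\top E_1,\ \Pi_1^\top T_kE_k]\big).$$

Compute $d$ orthonormal vectors in the kernel of $[\hat A_1,\hat A_k]$. Arrange them as the columns of a matrix with $d\times d$ upper and lower blocks $Z_1,Z_2$. Then $\|Z_1+NZ_2\|_F\le\rho\epsilon$. Let $\hat N$ minimize $\|Z_1+\hat NZ_2\|_F$ subject to $\|\hat N\|\le\rho$. This is a convex program, and its solution satisfies $\|(\hat N-N)Z_2\|_F\le2\rho\epsilon$.

Suppose a unit right singular vector $v$ of $Z_2$ has singular value below $1/(4\rho)$. Then $|Z_1v|\ge3/4$ and $|NZ_2v|\le1/4$, so $|(Z_1+NZ_2)v|\ge1/2$. There are thus at most $4\rho^2\epsilon^2$ such singular values. Expand $\hat N-N$ in the left singular vectors of $Z_2$, and use $\|\hat N-N\|\le2\rho$ for the small singular values. This gives

$$\|\hat N-N\|_F^2\le16\rho^2(2\rho\epsilon)^2+(2\rho)^2\cdot4\rho^2\epsilon^2=80\rho^4\epsilon^2.$$

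Exchanging the two domains gives an estimate $\hat N'$ of $N^{-1}$, with $\|\hat N'\|\le\rho$ and the same error bound.

*Aligning the sources.* Put $\Pi_*=\Pi_1^\top\Pi_k$, and let $|\Pi_*|$ be its entrywise absolute value. The identity $T_k\circ T_k^{-\top}=I$ gives $N\circ N^{-\top}=|\Pi_*|$. All entries of $N,N^{-1},\hat N,\hat N'$ are at most $\rho$ in magnitude, so

$$\big\|\hat N\circ\hat N'^\top-|\Pi_*|\big\|_F\le C\rho^3\epsilon.$$

Find the permutation matrix nearest to $\hat N\circ\hat N'^\top$ by solving an assignment problem. It is also within $C\rho^3\epsilon$ of $|\Pi_*|$. Give each of its nonzero entries the sign of the corresponding entry of $\hat N$, and call the result $\hat\Pi$.

The diagonal entries of $T_k$ are at least $1/\rho$. So on the support of $\Pi_*$, the entries of $N$ have the signs of $\Pi_*$ and magnitude at least $1/\rho$. At most $\rho^2\|\hat N-N\|_F^2$ of these signs are estimated wrongly. Hence $\|\hat\Pi-\Pi_*\|_F\le C\rho^3\epsilon$, and therefore

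$$\|\hat N\hat\Pi^\top-\Pi_1^\top T_k\Pi_1\|_F+\|\hat\Pi\hat N'-\Pi_1^\top T_k^{-1}\Pi_1\|_F\le C\rho^4\epsilon. \tag{10}$$

Set $\hat T_k=\hat N\hat\Pi^\top$ and $\Pi=\Pi_1$. Theorem 1 bounds $\mathbb E\epsilon^2$, which proves the first claim of Theorem 2.

*Counting mistakes.* Relabel the nodes according to $\Pi$. By the triangle inequality, the estimated strengths satisfy

$$\sum_{i\ne j}(\hat\psi_{ij}-\psi_{ij})^2\le\frac1K\sum_k\|\hat T_k-\Pi^\top T_k\Pi\|_F^2.$$

Each mistake contributes at least $\beta^2/4$ to the left side. This proves the second claim.

*Observed factors.* For Corollary 1, run the same procedure with the identity matrix as the reference and as its own estimate. The reference permutation is then $I$, and the transfer matrix is $T=B_1^{-1}$. The identity $T\circ T^{-\top}=I$ is unaffected by a simultaneous permutation of rows and columns, so the causal order is not needed. Take $\hat B=\hat\Pi\hat N'$ and apply (10). ∎
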